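# A Short Proof of Decidability for Relaxed Promising 2.0 with Bounded Promises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Atig, Godbole, Krishna and Vafeiadis classified reachability for finite-state programs under the relaxed fragment of the promising semantics PS 2.0. The problem is undecidable in general. It is decidable, but not primitive recursive, when the number of outstanding promises is bounded. Their decidability proof passes through a second memory model, built from lossy words of words. We give a shorter proof that needs no second model. A subword ordering on the machine states themselves is respected by every step and by memory capping. Backward search is effective because the rules of the semantics only compare timestamps. Updates, SC fences and unboundedly many reservations are all covered. We also derive both lower bounds from a single lemma.

## 1 Introduction

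The promising semantics of Kang et al. [13], revised as PS 2.0 by Lee et al. [16], models memory as a set of timestamped messages. A process may *promise* a write before executing it. It must then *certify* the promise by showing that it could perform the write alone, starting from a *capped* memory in which the gaps between messages are blocked. A process may also *reserve* timestamps for later use. Verification thus faces unbounded memories, and each context switch depends on further executions of unbounded length.

With release-acquire accesses, reachability is undecidable even without promises [2]. Abdulla et al. [1] settled the fragment PS 2.0-rlx, in which all accesses are relaxed. For programs over a finite data domain, their classification is as follows.

- Reachability is undecidable (Theorem 3.1).
- It is decidable if at most $K$ promises are outstanding at a time (Theorem 4.1).
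- For every fixed $K\ge 0$, the bounded problem is not primitive recursive (Theorem 4.7).

The decidability result is the main part. Its proof in [1] introduces a memory model, LoHoW, with nested words, message losses, thirteen transition rules and a second copy of the state for certification. It then argues that LoHoW is equivalent to PS 2.0-rlx and is well structured, and it computes minimal predecessors with transducers.

We reprove all three statements, for the semantics as formulated in [1]. The decidability proof rests on two observations.

1. A step interacts with a message only through a finite amount of information. Labelling messages with this information gives a subword ordering that is a simulation on the original machine states.
2. The rules of the semantics are formulas about finite sets of rationals, in a decidable logic. Taking predecessors is therefore existential quantification.

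The first observation removes the auxiliary model and the equivalence proof. The second removes the computation of minimal predecessors. Certification needs no copy of the state, because a separate backward search computes the set of consistent states in advance. The only external tools in this proof are Higman's lemma and the closure properties of regular languages. We do not revisit the source-to-source translation of [1].

**Related Work.** The closest work is [1]. From it we keep the use of Higman's lemma, and the idea of recording views and reservations as labels on messages. Our undecidability proof is a symmetric, trimmed version of its reduction. Simulating a lossy channel by a relay process comes from [4, 1]. We add markers that make promises harmless; aligning an embedding by counting separators is a familiar device in that area (cf. [7]).

Backward search over a well-quasi-order is the method of [3, 11]. Nested searches on symbolically represented sets are studied in [5], and subword orderings for systems with ordered data appear in [15]. The decidability of the logic we use is classical [14, 18], and we include a proof in the style of Büchi [6].

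More recently, Conrado and Pavlogiannis proved undecidability for release-acquire without updates [8], and applied monadic logic to execution graphs of bounded treewidth [9]. Our formulas describe single states, so they impose no restriction on executions. Conrado et al. [10, Theorem 7.1] reduce Post's problem to reachability under the axiomatic Relaxed model, which has neither promises nor certification.

## 2 Preliminaries

This section fixes the notation and recalls the relaxed fragment of the model in [1, Section 2].

### 2.1 Notations

We write $w\sqsubseteq w'$ if the word $w$ is obtained from $w'$ by deleting letters. A quasi-order is a *well-quasi-order* if every infinite sequence $a_1,a_2,\dots$ has $a_i\le a_j$ for some $i<j$. Higman's lemma [12] states that if an alphabet is well-quasi-ordered, then so are the words over it, where $w$ is below $w'$ if it is letterwise below a subword of $w'$.

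### 2.2 Programs

A program has finitely many processes, locations and values, including the initial value $0$. Each process is a while-program with registers, `assume` statements, relaxed reads and writes, relaxed updates (CAS and FADD), and SC fences. Its *local state* consists of its instruction label and its register values. Absorbing the local instructions, we regard a process as a finite transition system with labels $\mathsf{rd}(x,v)$, $\mathsf{wt}(x,v)$, $\mathsf U(x,u,v)$ and $\mathsf{fence}$.

### 2.3 The Promising Semantics

**Memory.** Timestamps are nonnegative rationals. An *element* is a *message* $(x,v,(f,t])$ or a *reservation* $(x,(f,t])$. It *starts* at $f$ and *ends* at $t$. We require $f<t$, except for the initial messages $(x,0,(0,0])$. A memory is a finite set of elements that contains the initial messages and whose intervals on each location are disjoint. Adjacent intervals count as disjoint.

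A non-initial element may be *owned* by a process. An owned message is a *promise*. We omit the views that PS 2.0 attaches to messages: relaxed reads ignore them, and they can always be lowered when a promise is fulfilled.

An element can be *added* to a memory if it overlaps no element on its location and satisfies the following condition there.

- **(A)** A message must not end where another message starts. A reservation must start where a message ends.

**Machine States.** A *state* consists of the local states, a memory, a view $V_p$ for each process $p$, and a global view $G$. A view maps locations to timestamps. On each location we require the following.

- **(W1)** Every view points at the end of a message.
- **(W2)** Every owned reservation starts at the end of a message.
- **(W3)** Every unowned reservation lies below the last message.

The initial state $s_{\rm init}$ has only the initial messages, and all its views are $0$. It satisfies (W1)–(W3), and all operations below preserve them.

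**Transition Relation.** We write $s\to_p z$ for a step of $p$. The first four kinds of step are *instruction steps*, which also take a local transition with the indicated label.

- *Read*, $\mathsf{rd}(x,v)$. Choose a message $(x,v,(f,t])$ with $V_p(x)\le t$, and set $V_p(x):=t$.
- *Write*, $\mathsf{wt}(x,v)$. Produce an unowned message $m=(x,v,(f,t])$ with $V_p(x)<t$, and set $V_p(x):=t$. There are three ways to produce $m$:
  - *add* it;
  - *fulfil* a promise $m$ of $p$, by removing its owner;
  - *split* a promise $(x,v',(f,t'])$ of $p$, where $t<t'$, into $m$ and the promise $(x,v',(t,t'])$.
- *Update*, $\mathsf U(x,u,v)$. Read $u$ from a message, and atomically write $v$ in a message that starts at its end.
- *Fence*. Replace both $V_p$ and $G$ by their pointwise maximum.
- *Promise* or *Reserve*. Add a message or a reservation owned by $p$.
- *Cancel*. Remove a reservation owned by $p$.

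**Consistency.** The state $\mathsf{cap}_p(s)$ is obtained from $s$ as follows, on each location. First, every gap between consecutive elements is filled by an unowned reservation. Then, unless the last element is a reservation of $p$, an unowned *cap message* is placed on $(t,t+1]$, where $t$ is the end of the last element. It carries the value of the last message.

A state $s$ is *consistent* if, for every $p$, there is a sequence $\mathsf{cap}_p(s)\to_p^* z$ such that $p$ has no promise in $z$. Any remaining reservations of $p$ can then be cancelled.

Views never decrease, and the end of a message with value $v$ remains the end of a message with value $v$. Call a promise of $p$ on $x$ *stuck* if it ends at or below $V_p(x)$. A stuck promise can never be fulfilled, so a consistent state has none.

**The Reachability Problem.** A *run* is a sequence
$$s_{\rm init}=s_0\to_{p_1}^* s_1\to_{p_2}^*\cdots\to_{p_n}^* s_n$$
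in which every $s_i$ is consistent. Its $n$ segments are its *contexts*. Given an instruction label $J(p)$ for each process, *reachability* asks whether some run ends with the processes at these labels.

In *$K$-bounded reachability*, each $s_i$ must also contain at most $K$ promises. There is no bound on the number of reservations, or on the total number of promises made.

## 3 Undecidability with Unboundedly Many Promises

**Theorem 3.1.** *Reachability under PS 2.0-rlx is undecidable for programs over a finite data domain. This holds with two processes that use no updates or fences, and also for runs with three contexts.*

Both lower bounds use locations as channels. The macro `send(x,a)` writes $a$ and then $0$ to $x$. The macro `recv(x)` reads a value from $x$, reads $x$ again and assumes that the result is $0$, and returns the first value. We say that the first value is *received*.

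**Lemma 3.2.** *Suppose that only process $q$ has instructions writing $x$, and that a run ends with $q$ terminated. Then the nonzero values that a process receives from $x$ form a subword of the nonzero values that $q$ writes to $x$.*

*Proof.* The final state has no promise on $x$, since no process could fulfil it. Its non-initial messages on $x$ are therefore the writes of $q$, in program order. Each read returned the value that the final memory holds at the timestamp read. A process reads at nondecreasing timestamps. Two nonzero receives are separated by a read of $0$, so their timestamps differ. ∎

*Proof of Theorem 3.1.* An instance of Post's Correspondence Problem consists of nonempty words $u_1,\dots,u_n$ and $v_1,\dots,v_n$. For $\mathbf i=i_1\cdots i_k$, write $u(\mathbf i)=u_{i_1}\cdots u_{i_k}$, and similarly $v(\mathbf i)$. It is undecidable whether $u(\mathbf i)=v(\mathbf i)$ for some nonempty $\mathbf i$ [17]. By repeating pairs, we may assume that all letters lie in $\{1,\dots,n\}$.

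The program has values $0,\dots,n$ and locations $I_u,L_u,I_v,L_v$. Process $p_u$ is shown below, where the `for` loops abbreviate finite code. Process $p_v$ is obtained by exchanging $u$ and $v$. We ask whether both can terminate.

```
r := recv(I_v)
while r = 0 do                      // never exits once entered
    for c = 0,...,n:  I_u := c;  L_u := c
while r ≠ 0 do
    send(I_u, r)
    for each letter a of u_r, in order:
        assume(recv(L_v) = a);  send(L_u, a)
    r := recv(I_v)
```

Suppose that both terminate. Ignoring zeros, $p_u$ receives and sends the same nonempty index sequence $\mathbf i$, and the same word $u(\mathbf i)$. Likewise, $p_v$ receives and sends some $\mathbf j$ and $v(\mathbf j)$. Lemma 3.2 gives
$$\mathbf i\sqsubseteq\mathbf j\sqsubseteq\mathbf i\qquad\text{and}\qquad u(\mathbf i)\sqsubseteq v(\mathbf j)\sqsubseteq u(\mathbf i).$$
Hence $\mathbf i$ is a solution.

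Conversely, a solution $\mathbf i$ gives a run with three contexts.

1. Process $p_u$ promises, from left to right, the writes that send $\mathbf i$ on $I_u$ and $u(\mathbf i)$ on $L_u$.
2. Process $p_v$ receives these words, sends them back and terminates.
3. Process $p_u$ receives the copies, fulfils its promises in order and terminates.

Each process leaves its second loop by rereading the last $0$.

It remains to certify $p_u$ after the first two contexts. It receives the initial $0$ from $I_v$ and enters the first loop. At each write, it fulfils the leftmost promise on that location if the values agree, and splits that promise otherwise. If the location has no promise left, it writes above all existing elements. Each pass fulfils a promise as long as any remain. ∎

## 4 Decidability with Bounded Promises

**Theorem 4.1.** *Given $K$ and a program over a finite data domain, $K$-bounded reachability under PS 2.0-rlx is decidable.*

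Let $S_K$ be the set of states with at most $K$ promises. We first order these states (Section 4.1) and then make backward search effective (Section 4.2). The theorem follows in Section 4.3.

### 4.1 Ordering the Machine States

The *space* of a message $m$ is the interval from its end to the start of the next message on its location. It is unbounded if $m$ is last. A nonempty interval $(f,t]$ in this space is *free* if it meets no reservation. Put
$$\mathsf{room}(m)=\begin{cases}2&\text{if the space of $m$ begins with a free interval,}\\ 1&\text{if it contains a free interval but does not begin with one,}\\ 0&\text{otherwise.}\end{cases}$$

The *type* of $m$ records:

1. its location, its value and its owner, if any;
2. which views point at its end;
3. which process, if any, owns a reservation starting at its end;
4. its *left value*, the value of the preceding message if that message ends where $m$ starts, and "none" otherwise;
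5. whether it is the last message on its location.

There are finitely many types. Item 4 serves updates that fulfil or split a promise, and item 5 serves capping.

Write $s\preceq s'$ if the two states have the same local states and the same number of promises, and there is an injection $h$ from the messages of $s$ to those of $s'$ such that:

- $h$ preserves types, and the order of messages on each location;
- $\mathsf{room}(m)\le\mathsf{room}(h(m))$ for all $m$.

Such an $h$ is necessarily a bijection on promises.

**Lemma 4.2.** *The relation $\preceq$ is a well-quasi-order on $S_K$.*

*Proof.* An infinite sequence in $S_K$ has an infinite subsequence with constant local states and a constant number of promises. For each of its states, list the pairs (type, room) of the messages, location by location and from left to right. Order this finite alphabet by equality of types and $\le$ on rooms, and apply Higman's lemma. ∎

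**Lemma 4.3 (Monotonicity).** *Let $s\preceq s'$.*

*(a) If $s\to_p z$, then $s'\to_p z'$ for some $z'\succeq z$.*

*(b) $\mathsf{cap}_p(s)\preceq\mathsf{cap}_p(s')$.*

*Proof.* Let $h$ witness $s\preceq s'$. By (W1) and item 2, a view is below, at or above the end of $m$ in $s$ exactly when it is so for $h(m)$ in $s'$.

(a) We take a step of the same kind in $s'$, with the same local transition. If a message is created, we extend $h$ by mapping it to its counterpart.

*Read or fence.* A read of $m$ is matched by a read of $h(m)$. For a fence, $V_p$ and $G$ compare in the same way in both states, on every location.

*Fulfilling or splitting a promise $m$.* The view of $p$ is below the end of $m$. In $s'$ it is therefore below the end of $h(m)$, and by (W1) it is at most the start of $h(m)$. Fulfil $h(m)$, or split it at any interior point. If the step is an update, it reads the left value of $m$. This is also the left value of $h(m)$, so the same update is possible. After a split, in both states, the new message has room $0$ and inherits the old left value. The remaining promise has the written value as its left value.

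*Adding an element $e$ in the space of $m$.* This covers the other writes and updates, as well as promises and reservations. For a write or update, (W1) shows that the view of $p$ is at most the end of $m$, so the same holds for $h(m)$. Choose the counterpart $e'$ as follows.

- Suppose $e$ starts at the end of $m$, as it must for an update or a reservation. Then $m$ has room $2$, and so does $h(m)$. Start $e'$ at the end of $h(m)$.
- Otherwise, $m$ and $h(m)$ have room at least $1$. Start $e'$ strictly inside a free interval of the space of $h(m)$.

In both cases, end $e'$ strictly inside the free interval used. Then $e'$ can be added.

If $e$ and $e'$ are messages, they have the same left value, and they are last exactly when $m$ and $h(m)$ were. By (W2), no owned reservation starts at their ends. Moreover, $e'$ has room $2$. By (A), no existing left value changes.

The room of $m$ does not increase. The room of $h(m)$ changes only in the first case. There it becomes $0$ for a message and $1$ for a reservation, and the room of $m$ falls at least as far.

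*Cancel.* By (W2), the reservation starts at the end of some message $m$. By item 3, $p$ also has a reservation at the end of $h(m)$. Cancel it. Both rooms become $2$.

In every case, views move to corresponding messages, the numbers of promises change equally, and types and rooms are otherwise unaffected. Hence $z\preceq z'$.

(b) Fix a location. The map $h$ matches the two last messages, together with their values and reservation owners. By (W2) and (W3), such a reservation is the only element that can follow the last message. So either neither state receives a cap message, or both receive one of the same type. In the latter case, map one cap message to the other.

After capping, all messages but the last have room $0$. The last has room $2$ in both states if a cap message was placed, and room $1$ in both otherwise. ∎

### 4.2 Computing Predecessors

A *formula* is built from atoms $t<t'$ and $t\in X$ using Boolean connectives and quantifiers over timestamps and over finite sets of timestamps.

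**Lemma 4.4** (classical; see [14, 18]). *Satisfiability of formulas is decidable.*

*Proof.* Treat timestamps as singleton sets. Describe a tuple of finite sets by a word: for $0$, and then for each positive member of their union in increasing order, write the bit vector that says which sets contain it. The words that arise form a regular language. They are the nonempty words with no zero vector after the first position.

By induction on a formula, we construct a regular language of such words that contains the word of a tuple exactly when the tuple satisfies the formula. Atoms, the property of being a singleton, and Boolean connectives are immediate. For $\exists X$, delete the component of $X$, and then erase all zero vectors after the first position. This preserves regularity. It is correct because time is dense and unbounded, so erased letters can always be realised by new timestamps. Finally, test the language for emptiness. ∎

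**Encoding States.** The *kind* of an element is all its data other than its interval. There are finitely many kinds. We encode a state by the following tuple of finite sets.

- For each kind, the set of starts and the set of ends of its non-initial elements.
- For each view and location, a singleton.
- For each local state of each process, the set $\{0\}$ if it is the current one, and $\emptyset$ otherwise.

A non-initial element $(f,t]$ of a given kind is present exactly when $f$ is a start of that kind and $t$ is the least end of that kind above $f$. Formulas can therefore quantify over elements.

With one exception, the definitions of states, steps and capping only compare timestamps of elements and views, and insert or delete such timestamps. They thus translate directly into formulas. For example, a message $(f,t]$ can be added on $x$ exactly when $f<t$ and every element $(f',t']$ on $x$ satisfies $t'\le f$ or $t\le f'$, the last inequality being strict for messages. In particular, $S_K$, $\{s_{\rm init}\}$ and $\to_p$ are definable.

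The exception is the endpoint $t+1$ of a cap message. In the formula for capping, we allow any endpoint above $t$. The resulting states all have the same types and rooms, so an upward-closed set contains either all of them or none.

**Backward Search.** Call $U\subseteq S_K$ *good* if it is upward closed under $\preceq$ and is given by a formula. Finite unions and intersections of good sets are good. If $U$ is good, then so are
$$\mathsf{Pre}_p(U)=\{s\in S_K : s\to_p z\text{ for some }z\in U\},\qquad \mathsf{cap}_p^{-1}(U)=\{s\in S_K:\mathsf{cap}_p(s)\in U\}.$$
Their formulas are obtained by existential quantification, and they are upward closed by Lemma 4.3.

**Lemma 4.5.** *Let $F$ be an operation on sets that effectively maps good sets to good sets, and let $U_0$ be good. Then the sequence $U_{i+1}=U_i\cup F(U_i)$ becomes constant, and a formula for its limit, which is good, can be computed.*

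*Proof.* By Lemma 4.4 we can test whether $U_{i+1}=U_i$. Once this holds, the sequence is constant. If it never holds, choose $s_i\in U_{i+1}\setminus U_i$ for each $i$. Lemma 4.2 gives $i<j$ with $s_i\preceq s_j$. Then $s_j\in U_{i+1}\subseteq U_j$, a contradiction. ∎

Taking $F=\mathsf{Pre}_p$, we can compute from a good set $U$ the good set $\mathsf{Pre}_p^*(U)$. It consists of the states from which $p$ alone can reach $U$ without leaving $S_K$.

### 4.3 Deciding Reachability

A context or a certification may leave $S_K$ temporarily. The next lemma shows that this is never necessary.

**Lemma 4.6.** *Let $s\to_p^*z$ with $s,z\in S_K$, and suppose that $p$ has no stuck promise in $z$. Then $p$ can go from $s$ to $z$ without leaving $S_K$.*

*Proof.* Call a message *old* if it is a message of $s$ or arises from one by splitting and fulfilment. Call it *new* otherwise. We replay the sequence in four phases.

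1. Cancel all reservations of $p$.
2. Repeat the instruction steps with the same timestamps. Write old messages as before, and write new messages by adding them.
3. Promise the new promises of $z$, from left to right on each location.
4. Make the reservations that $p$ has in $z$.

The number of promises does not increase in phases 1 and 2, and does not decrease afterwards. The replay ends in $z$, so it stays in $S_K$. We check that its steps are legal.

Old messages evolve exactly as before. In the original sequence, $p$ never reads one of its own outstanding promises, since that promise would be stuck in $z$. Every message it reads is therefore old or was written earlier, and so is present in the replay.

Now consider the addition of a new message $m$, in phase 2 or 3. It belongs to $z$. So do the new messages and the reservations present at that moment, and the old messages always cover the same timestamps. Hence $m$ overlaps nothing.

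For (A), note that new messages are added from left to right on each location. This holds because the view of $p$ increases with every write, and the promises of phase 3 end above its final view. So no new message that is present starts at the end of $m$.

If an old message started there, then so would a message of $s$, since $m$ is disjoint from the messages of $s$. But the original sequence created the end of $m$ either by an addition, where (A) excludes this, or by a split, where disjointness excludes it.

Finally, phase 4 is legal because $z$ satisfies (W2). ∎

*Proof of Theorem 4.1.* Let $D_p$ be the set of states in $S_K$ in which $p$ has no promise. Let $T$ be the set of states in $S_K$ with the target labels $J$. These sets are good, so we can compute the good sets
$$C_p=\mathsf{cap}_p^{-1}\bigl(\mathsf{Pre}_p^*(D_p)\bigr),\qquad C=\bigcap_p C_p .$$
A certification for a state of $S_K$ starts and ends in $S_K$, since it leaves the promises of other processes unchanged. By Lemma 4.6, $C$ is therefore exactly the set of consistent states in $S_K$.

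Now use Lemma 4.5 to compute the limit $R$ of
$$R_0=C\cap T,\qquad R_{i+1}=R_i\cup\Bigl(C\cap\bigcup_p\mathsf{Pre}_p^*(R_i)\Bigr).$$
Consistent states have no stuck promises, so Lemma 4.6 applies to every context between two states of $C$. By induction, $R_i$ consists of the states of $C$ from which $T$ is reached in at most $i$ contexts, each ending in $C$. Thus $J$ is $K$-bounded reachable exactly when $s_{\rm init}\in R$. Lemma 4.4 decides this. ∎

**Variants.** By Lemma 4.6, imposing the bound on all intermediate states, including those of certifications, gives the same problem. The proof is unchanged if the bound applies to each location separately. To require a final state without promises, intersect $T$ with all the sets $D_p$. To certify only the process that has just run, start from $R_0=T$ and use $R_{i+1}=R_i\cup\bigcup_p\mathsf{Pre}_p^*(C_p\cap R_i)$.

### 4.4 The Lower Bound

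**Theorem 4.7.** *For every fixed $K\ge0$, $K$-bounded reachability under PS 2.0-rlx, for programs over a finite data domain, is not primitive recursive.*

*Proof.* A *lossy channel system* is a finite automaton whose transitions send ($c!a$) or receive ($c?a$) letters on finitely many channels. A path from the initial state is *feasible* if, on each channel, its receives can be matched injectively and in order with earlier sends of the same letters. Deciding whether a feasible path reaches a given control state is not primitive recursive [19].

Represent the letters, and a fresh marker $\#$, by nonzero values. For each channel $c$, take locations $x_c,y_c$ and a *relay* process:

```
r := recv(x_c);  while r ≠ 0 do { send(y_c, r);  r := recv(x_c) }
```

A *simulator* process performs $c!a$ by `send(x_c,a)` and $c?a$ by `assume(recv(y_c) = a)`. It first performs $c!\#$ for every $c$, and then follows a path of the automaton. Between transitions it may perform $c?\#$ followed by $c!\#$, for any $c$. In the target control state it may perform $c?\#$ for every $c$ and terminate.

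The simulator makes its choices by reading a location to which one further process writes $0$ and $1$ in an endless loop. We ask whether the simulator and all relays can terminate, with this further process at the head of its loop. The program is constructed in polynomial time.

Suppose that some run achieves this, with any number of promises. Fix a channel $c$. The simulator's execution falls into $k$ *rounds*, each opened by $c!\#$ and closed by $c?\#$. Let $\alpha_i$ and $\beta_i$ be the words of letters sent and received on $c$ in round $i$. Applying Lemma 3.2 to $y_c$ and to $x_c$ gives
$$\beta_1\#\beta_2\#\cdots\beta_k\#\ \sqsubseteq\ \#\alpha_1\#\alpha_2\cdots\#\alpha_k .$$
Both sides have $k$ markers, so the $i$th marker is matched with the $i$th marker. Hence $\beta_1$ is empty and $\beta_{i+1}\sqsubseteq\alpha_i$ for $i<k$. Every receive is thus matched with an earlier send, and the path is feasible.

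Conversely, take a feasible path with its matching. On each channel, start a new round just before any receive whose matching send lies in the current round. Since the matching preserves order, every receive is then matched in the preceding round. So the matching extends, in order, to the markers.

Execute the path without promises, placing each write above all existing messages on its location. Just before each receive, let the relay forward the matched letter or marker. At the end, each relay rereads $0$ and terminates. This run respects every bound $K$. ∎

## 5 Conclusion

For finite-state programs with bounded promises, the machine states of PS 2.0-rlx already carry a well-quasi-order that is respected by steps and by capping. Since the rules depend only on the order of timestamps, backward search can be run on the semantics as it stands: first to find the consistent states, and then to decide reachability.
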